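# Bayesian Risk-Limiting Audits Dominate Wald's Test Without Replacement in Large, Close Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

When ballots are drawn with replacement, no audit with the same risk improves on Wald's sequential test at the tally for which it was designed. We show that, without replacement, the test can be improved at all winning tallies at once. Our main result concerns two-candidate polling audits with a large number $N$ of ballots and a reported margin $m$ of order $N^{-1/2}$, so that a fixed fraction of the ballots is examined. We give an explicit Bayesian risk-limiting audit with smaller true maximum risk than BRAVO without replacement. Its expected sample size is smaller by a fixed factor at every tally in which the announced winner won. The saving common to all tallies is small. When the true margin is a quarter of the reported one, however, the ratio of sample sizes grows without bound with $\lim Nm^2$. In the same regime, every two-sided Wald test for a finite-population proportion can be improved in both error probabilities and, at every parameter value, in expected sample size. Finally, if randomization is allowed, BRAVO without replacement is inadmissible in every large election whose reported margin is below a constant depending on the risk limit.

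## 1 Introduction

A *risk-limiting audit (RLA)* examines randomly chosen ballots and bounds the probability of certifying a wrong outcome [1]. The traditional polling RLA, *BRAVO* [2], is Wald's sequential test [3] of the closest wrong tally against the reported one.

Vora [4] showed that this test belongs to a larger family. A Bayesian audit in the sense of Rivest and Shen [5] limits risk if its prior puts half its weight on the closest wrong tally and spreads the rest over winning tallies in any way. She asked whether such *Bayesian RLAs* can be made to need fewer ballots than the traditional audit.

The answer so far has been a trade-off.

- Spreading the prior, or learning the tally during the audit, saves ballots when the reported tally is inaccurate [6, 7, 8].
- It costs ballots when the reported tally is accurate. With replacement this cannot be avoided, by the Wald–Wolfowitz theorem [9] and its one-sided form [10].

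Huang, Rivest, Stark, Teague and Vukcevic [6] compared many audits at equal true risk, mostly without replacement, and found none to be uniformly best.

For observations that are not independent and identically distributed, thresholds that vary with time are known to do better than Wald's *at the two design hypotheses*. See Liu and Blostein [11] and, closest to our setting, Lisovskii's solution for the Brownian bridge [12]. This leaves the trade-off in place, because a gain at the reported tally may be paid for at other tallies. Eisenberg, Ghosh and Simons [13] showed that even for dependent data Wald's test cannot be shortened sample path by sample path without raising an error probability. Fischer and Ramdas [14] shorten it by spending the gap between its nominal and true risk.

We show that in large, close elections audited without replacement there is no trade-off. One can lower the true risk and the expected sample size at every winning tally together, and a Bayesian RLA does so.

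### 1.1 Our contributions

Write $m$ for the reported margin as a fraction of the $N$ ballots. The first three results hold for all large $N$ when $Nm^2/2$, or its analogue for a general proportion, tends to a constant $\theta>0$.

1. An explicit Bayesian RLA has smaller true maximum risk than BRAVO without replacement, and its expected sample size is smaller by a fixed factor at every winning tally (Theorem 1).

2. The same audit can be protected against an overstated margin. For $\theta\ge1$, it needs $O(\log(2\theta)/\mu^2)$ ballots on average at every true margin $0<\mu\le m$. BRAVO needs a fraction of the election that does not shrink with $\theta$ once $\mu\le m/4$ (Corollary 1).

3. Every two-sided Wald test without replacement is beaten by a look-up table with smaller error probabilities and a smaller expected sample size at every tally (Theorem 2).

4. For large $N$, BRAVO without replacement is dominated by a randomized audit at every reported margin up to a constant depending on the risk limit. This includes margins at which the sampling fraction is negligible (Theorem 3).

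The main idea is Lemma 3. Without replacement, the workload at one tally is an average of with-replacement quantities over a range of larger margins. Wald's test is unbeatable with replacement at its design margin, but no such average is concentrated there.

We use Robbins's mixtures of likelihood ratios [15] and Doob's transformation of the Brownian bridge [16].

### 1.2 Organization

Section 2 sets out the model and Section 3 recalls the audits. Section 4 states the results. Section 5 explains how sample sizes are computed in large elections, and Section 6 lists open problems. The longer proofs are in the Appendix.

## 2 The Model

There are two candidates, $N$ ballots and no invalid votes. The announced winner $w_a$ has an unknown number $x$ of votes. Except when discussing two-sided tests, $N$ is odd and $x_0=(N-1)/2$ is the closest losing tally.

Ballots are drawn one at a time, uniformly and without replacement. The number of votes for $w_a$ among the first $n$ is $k$. It has the hypergeometric distribution $hg(k,N,x,n)$.

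An audit $\mathcal A$ may certify the outcome at any point. If it never does, it examines all $N$ ballots. We use two measures:

- $M_x(\mathcal A)$, the expected number of ballots examined when the tally is $x$;
- $R(\mathcal A)=\max_{x\le x_0}\Pr_x[\mathcal A\text{ certifies}]$, the true maximum risk.

*Definition 1:* $\mathcal A'$ *dominates* $\mathcal A$ if $R(\mathcal A')\le R(\mathcal A)$ and $M_x(\mathcal A')<M_x(\mathcal A)$ for every $x>x_0$. A dominated audit is *inadmissible*.

Because $R$ is the true risk, an audit cannot dominate merely by using up slack in a nominal risk limit. As is usual for RLAs, we compare only the maximum risk, not the risks at individual losing tallies.

For $x>x_0$, the likelihood ratio is
$$\sigma_n(x)=\frac{hg(k,N,x,n)}{hg(k,N,x_0,n)}.$$
We set it to $\infty$ if $k>x_0$, and otherwise to $0$ if the numerator vanishes. It is a product of factors
$$\frac{hg(k,N,x,n)}{hg(k,N,x-1,n)}=\frac{1-(n-k)/(N+1-x)}{1-k/x},\tag{1}$$
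which are nondecreasing in $k$ and nonincreasing in $x$.

## 3 Defining the Audits

The procedures in this section come from the literature. Throughout, $0<\alpha,\beta<\frac12$.

1. *The traditional RLA* [2, 4]. Let $pN=x_0+d$ be the reported tally. BRAVO without replacement, denoted $\mathcal T$, certifies as soon as $\sigma_n(pN)>1/\alpha$.

2. *Bayesian RLAs* [4]. Let $Q$ be a distribution on winning tallies. The audit $\mathcal B(Q,\alpha)$ certifies as soon as
$$\tau_n=\sum_xQ(x)\sigma_n(x)>1/\alpha .$$
Here $\tau_n$ is the posterior odds for the prior with weight $\frac12$ on $x_0$ and weight $\frac12$ on $Q$. As in [6], we use the form that, like BRAVO, has no early move to a hand count.

3. *Two-sided Wald tests* [3, 4]. Here $x_0$ and $x_0+d$ are any two tallies. The test decides for $x_0+d$ when $\sigma_n(x_0+d)>(1-\beta)/\alpha$, and for $x_0$ when $\sigma_n(x_0+d)<\beta/(1-\alpha)$. For these tests, $M_x$ counts the draws until either decision.

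*Proposition 1* [4, 6]: $R(\mathcal B(Q,\alpha))\le\alpha$.

*Proof:* Under $x_0$, $\tau_n$ is a nonnegative supermartingale starting at $1$, so it exceeds $1/\alpha$ with probability at most $\alpha$. It is nondecreasing in $k$, so smaller tallies have no larger risk. ∎

The choice between the two sampling methods matters most when
$$N\to\infty,\qquad \frac{x_0}{N}\to p_*\in(0,1),\qquad \frac{d^2}{2VN}\to\theta\in(0,\infty),\tag{2}$$
where $V=p_*(1-p_*)$. For an election, $\theta=\lim 2N(p-\frac12)^2$. For example, $N\approx100{,}000$ and $p=0.51$ correspond to $\theta=20$.

## 4 Domination Among the Audits

### 4.1 A Bayesian RLA that dominates the traditional RLA

We split the traditional audit's point mass in two, favouring the larger margin slightly. A small weight is left over and may be placed anywhere. Write $\mathbf 1_x$ for the point mass at $x$.

**Theorem 1:** For every $\alpha$ and $\theta>0$ there is $\delta_0\in(0,\frac12)$ with the following property. For $\theta\ge1$ it satisfies $\delta_0\ge c_\alpha\theta^{-2}$, where $c_\alpha>0$ depends only on $\alpha$.

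Fix $0<\delta\le\delta_0$ and a sequence of elections satisfying (2). Put $x_\pm=x_0+\lfloor(1\pm\delta)d\rfloor$. For a distribution $G$ on winning tallies, let
$$Q=(1-\delta^3)\left[(\tfrac12+\delta)\mathbf 1_{x_+}+(\tfrac12-\delta)\mathbf 1_{x_-}\right]+\delta^3G,\qquad \mathcal B=\mathcal B(Q,\alpha e^{-\delta^3}).$$
Then, for all large $N$ and every $G$,
$$R(\mathcal B)<R(\mathcal T)\qquad\text{and}\qquad M_x(\mathcal B)\le(1-\delta^3/2)\,M_x(\mathcal T)\quad\text{for all }x>x_0 .$$

*Proof:* See the Appendix.

### 4.2 Protection against an overstated margin

The spare weight $\delta^3$ is only polynomially small in $\theta$, and sample sizes depend on it logarithmically. This is enough to remove the traditional audit's main weakness.

**Corollary 1:** Let $\theta\ge1$. In Theorem 1, $\delta$ and $G$ can be chosen so that, for all large $N$, we also have
$$M_x(\mathcal B)\le\frac{C_\alpha\log(2\theta)}{\mu^2}\qquad\text{for }x_0<x\le pN,$$
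where $\mu=(2x-N)/N$ is the true margin. In contrast,
$$M_x(\mathcal T)\ge(1-\sqrt\alpha-o(1))N\qquad\text{for }x_0<x\le x_0+d/4 .$$

*Proof:* See the Appendix.

At a quarter of the reported margin, $\mathcal T$ therefore examines at least a constant times $\theta/\log(2\theta)$ as many ballots as $\mathcal B$. There is no winning tally at which it examines fewer on average.

### 4.3 Two-sided Wald tests

**Theorem 2:** Fix $\alpha,\beta$ and assume (2). There is $\eta>0$ such that, for all large $N$, some look-up table has the following properties.

- Its error probabilities at $x_0$ and $x_0+d$ are both strictly smaller than those of the two-sided Wald test.
- Its expected sample size is at most $1-\eta$ times that of the Wald test, for every $x\in\{0,\dots,N\}$.

*Proof:* See the Appendix.

### 4.4 Other reported margins

**Theorem 3:** For every $\alpha$ there are $N_0$ and $m_0>0$ such that, for every odd $N\ge N_0$ and every reported tally with $\frac12<p\le\frac12+m_0$, a randomized audit dominates $\mathcal T$.

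*Proof:* See the Appendix.

The gain in Theorem 3 may be extremely small. The theorem shows that inadmissibility is not confined to the regime (2).

## 5 Computing Sample Sizes

### 5.1 Look-up tables in large elections

Assume (2). For $n<N$ define
$$s_n=\frac{\theta n}{N-n},\qquad z_n=\frac dV\cdot\frac{k-n(x_0+d/2)/N}{N-n},$$
and put $s_N=\infty$. We index tallies by $v=(x-x_0)/d$, so the reported tally is $v=1$.

*Lemma 1:* For fixed $v>0$ and $K$, uniformly over samples with $s_n\le K$ and $|z_n|\le K$,
$$\log\sigma_n(x_0+\lfloor vd\rfloor)=vz_n+v(1-v)s_n+o(1).$$

*Proof:* See the Appendix.

*Definition 2:* Let $B<A$ be locally Lipschitz functions on $[0,\infty)$ with $B(0)<0<A(0)$. A sequence of tables has *limiting boundaries* $A,B$ if the following holds for all $K,\gamma>0$, all large $N$ and all $n$ with $s_n\le K$:

- the upper decision is made if $z_n\ge A(s_n)+\gamma$, and only if $z_n\ge A(s_n)-\gamma$;
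- the lower decision is made if $z_n\le B(s_n)-\gamma$, and only if $z_n\le B(s_n)+\gamma$.

For audits, the upper decision is certification and we take $B\equiv-\infty$.

When $s_n\le K$, increasing $k$ from $0$ to $n$ moves $z_n$ from a nonpositive to a nonnegative value in steps of size $O(N^{-1/2})$. Since $\sigma_n$ is monotone in $k$, Lemma 1 identifies the limiting boundaries of our tests. For $\mathcal T$, the boundary is the constant $a=\log(1/\alpha)$. For a prior on finitely many fixed values of $v$, it is a level curve of the corresponding mixture of the functions $e^{vz+v(1-v)s}$.

Let $W$ be standard Brownian motion, and let $\Pr_v$ be the law of
$$Z_s=(2v-1)s+\sqrt2\,W_s .$$
The density of $\Pr_v$ with respect to $\Pr_0$, up to time $s$, is $e^{vZ_s+v(1-v)s}$. For a stopping time $T$ put
$$F_v(T)=E_v\left[\frac{T}{\theta+T}\right],$$
where the fraction is $1$ if $T=\infty$. Write $T_a$ for the first time $Z$ reaches $a$.

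*Lemma 2:* Let the tables $\mathcal A$ have limiting boundaries $A,B$, and let $T$ be the first time $Z$ reaches either. Let $x=x_N$ be tallies with indices $v_N$.

(a) If $v_N\to v\in\mathbb R$, then $M_x(\mathcal A)/N\to F_v(T)$. The lower limit of the probability of each decision is at least the probability that $Z$ exits on that side. If $T<\infty$ almost surely, these probabilities converge.

(b) If $v_N\to\infty$, then $M_x(\mathcal A)\sim A(0)N/(2\theta v_N)$. If $v_N\to-\infty$ and $B$ is finite, then $M_x(\mathcal A)\sim B(0)N/(2\theta v_N)$.

(c) Let $\mathcal A'$ be a second such sequence, with $F_v(T')\le\lambda F_v(T)$ for all $v\ge0$ and $A'(0)\le\lambda A(0)$. Then
$$\limsup_N\ \max_{x>x_0}\frac{M_x(\mathcal A')}{M_x(\mathcal A)}\le\lambda .$$
The maximum may be taken over all $x$ if the hypothesis holds for all real $v$, both lower boundaries are finite, and $|B'(0)|\le\lambda|B(0)|$.

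*Proof:* See the Appendix.

### 5.2 The workload as an average over margins

For $y>0$ define
$$w=\tfrac12+\sqrt{(v-\tfrac12)^2+y},\qquad \rho=w-v>0 .$$
Then
$$w(1-w)=v(1-v)-y.\tag{3}$$

*Lemma 3:* Let $Y$ be exponential with mean $1/\theta$, and evaluate $w$ and $\rho$ at $y=Y$. For every stopping time $T$,
$$1-F_v(T)=E_YE_v\left[e^{-YT}\right]=E_YE_w\left[e^{-\rho Z_T};\,T<\infty\right].$$
In particular, $F_v(T_a)=E_Y[1-e^{-\rho a}]$.

*Proof:* The first equality holds because $\theta/(\theta+T)=E_Ye^{-YT}$. By (3), the density of $\Pr_v$ with respect to $\Pr_w$ up to time $s$ is $e^{-\rho Z_s+ys}$, which gives the second. Finally, $w>\frac12$, so $T_a<\infty$ almost surely under $\Pr_w$. ∎

An audit thus beats $\mathcal T$ if its stopping height $Z_T$ is below $a$ on average over $w$. The audit of Theorem 1 gains order $\delta^2\min\{1,(w-1)^2\}$ in mean height and loses $O(\delta^3)$. Since $w$ is random, the gain wins for small $\delta$, whatever the value of $v$.

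### 5.3 A limit on the common saving

For large $\theta$, the saving at the reported tally has to be small. Note that $F_1(T_a)\sim a/\theta$.

*Proposition 2:* If $\Pr_0[T<\infty]\le\alpha$, then $F_1(T)\ge F_1(T_a)-6a/\theta^3$.

*Proof:* The $(1+y)$-th power of $e^{Z_s-ys}$ is the density of $\Pr_{1+y}$. By Hölder's inequality,
$$E_1e^{-yT}=E_0[e^{Z_T-yT};T<\infty]\le e^{-ay/(1+y)}.$$
For $v=1$ we have $\rho(1+\rho)=y$, so $0\le\rho-y/(1+y)\le y^3$. Lemma 3 and $EY^3=6/\theta^3$ finish the proof. ∎

## 6 Conclusions and Future Work

In large, close two-candidate elections audited without replacement, a Bayesian RLA needs fewer ballots on average than the traditional RLA at every winning tally, and has smaller maximum risk. This answers Vora's question in that regime, and Theorem 2 shows that Wald's two-sided test has the same defect.

Our proofs do not give a numerical value of $N$ beyond which domination holds, and we have not optimized $\delta$. It remains open whether the traditional audit is inadmissible at wide reported margins, whether some dominating Bayesian RLA is itself admissible, and what happens when ballots are drawn in a few large rounds.

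## Appendix

### Proof of Lemma 1

Take $x=x_0+j$ with $1\le j\le vd$. Put $q=x/(N+1)$ and $\zeta=(k-nq)/(N+1-n)$. The factor (1) equals
$$\frac{1+\zeta/(1-q)}{1-\zeta/q}.$$
In the stated range, $N-n$ is of order $N$ and $d$ is of order $\sqrt N$. Therefore
$$\zeta=\frac{Vz_n}{d}+\frac{n}{N-n}\cdot\frac{d/2-j}{N}+O(1/N)=O(N^{-1/2}).$$
The logarithm of the factor is $\zeta/V+o(N^{-1/2})$. Summing over $j$ gives
$$vz_n+\frac n{N-n}\cdot\frac{d^2}{2VN}\,v(1-v)+o(1).\qquad∎$$

### Proof of Lemma 2

Let $\nu$ be the sample size.

(a) We use the invariance principle for sampling without replacement [17, Theorem 24.1]. With $n=\lfloor Nt\rfloor$, the process $(k-nx/N)/\sqrt{VN}$ converges weakly to a Brownian bridge $W^\circ(t)$. On compact subsets of $[0,1)$, $z_n$ therefore converges to
$$\frac{\sqrt{2\theta}\,W^\circ(t)+(2v-1)\theta t}{1-t}.$$
By Doob's transformation this is $Z_s$ at $s=\theta t/(1-t)$.

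Realize the convergence almost surely. A Brownian path that first touches a Lipschitz curve crosses it immediately, almost surely. Hence $s_\nu\wedge K\to T\wedge K$ for every $K$, and on $\{T<\infty\}$ the decisions eventually agree. Since $\nu/N=s_\nu/(\theta+s_\nu)$, the claims follow from bounded convergence and Fatou's lemma.

(b) Suppose $v_N\to\infty$; the other case is symmetric. Put $n_*=N/(2\theta v_N)$. Then $n_*=o(N)$, and $n_*\ge d/(2\theta)\to\infty$. Write $z_n=D_n+U_n$, where
$$D_n=(2v_N-1)\frac{d^2}{2VN}\cdot\frac n{N-n},\qquad U_n=\frac dV\cdot\frac{k-nx/N}{N-n}.$$
For $n\le Kn_*$ we have $D_n=n/n_*+o(1)$ and $s_n=o(1)$. The process $U_n$ is a martingale [18], and its variance in this range is $O(n_*/N)=o(1)$. Kolmogorov's inequality gives $\nu/n_*\to A(0)$ in probability.

It remains to bound the tail. Let $n_1$ be the largest $n$ with $s_n\le1$, and take $K>4(1+\max_{[0,1]}A)$. For large $N$ and $Kn_*\le n\le n_1$, the event $\nu>n$ implies $z_n<D_n/2$, that is,
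$$k-\frac{nx}N<-\frac{n(v_N-\frac12)d}{2N}.$$
Hoeffding's bound $\Pr[k-nx/N\le-n\epsilon]\le e^{-2n\epsilon^2}$ holds without replacement [19]. It gives $\Pr[\nu>n]\le e^{-cv_Nn/n_*}$ for a constant $c>0$. Since $n_1$ is of order $N$,
$$\sum_{n\ge Kn_*}\Pr[\nu>n]\le1+\frac{n_*}{cv_N}+Ne^{-c'v_N^2}=o(n_*).$$
Thus $E\nu\sim A(0)n_*$.

(c) Choose a maximizing tally for each $N$. Every subsequence has a further subsequence along which $v_N$ converges in $[-\infty,\infty]$. Apply (a) or (b) to both tables, noting that $F_v(T)>0$. ∎

### Proof of Theorem 1

Let $\mathcal B_0$ certify when
$$(\tfrac12+\delta)\sigma_n(x_+)+(\tfrac12-\delta)\sigma_n(x_-)>e^{3\delta^3}/\alpha .$$
Since $1-\delta^3\ge e^{-2\delta^3}$, the audit $\mathcal B$ stops no later than $\mathcal B_0$, whatever $G$ is. It suffices to bound the sample size of $\mathcal B_0$.

In Steps 1 and 2, all constants, and the meaning of "small $\delta$", depend only on $a=\log(1/\alpha)$.

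*Step 1: the boundary.* By Lemma 1, the limiting boundary $A(s)$ of $\mathcal B_0$ is the solution $z$ of
$$\Psi(s,z):=z-\delta^2s+\log\left[\cosh\delta(z-s)+2\delta\sinh\delta(z-s)\right]=a+3\delta^3 .$$
The function $\Psi$ is the logarithm of a positive combination of exponentials of linear functions, so it is convex. Also $\partial_z\Psi\in[1-\delta,1+\delta]$. Hence $A$ is smooth and concave.

Put $h=\delta^{-1/4}$. For $s\le h$ and $|z-a|\le1$, Taylor expansion gives
$$\Psi(s,z)=z+\delta^2\left[\tfrac12(z-s)^2+2(z-s)-s\right]+O(\delta^4h^4),$$
and $\delta^4h^4=\delta^3$. Therefore $|A(s)-a|\le\gamma:=C\delta^2h^2$ on $[0,h]$. Replacing $z$ by $a$ inside the bracket costs $O(\delta^2h\gamma)=O(\delta^3)$. So, on $[0,h]$,
$$A(s)=a-\tfrac12\delta^2P(s)+O(\delta^3),\qquad P(s)=(s-a)^2-6(s-a)-2a.\tag{4}$$

For small $\delta$, (4) gives $A(h)<A(0)$. By concavity $A$ decreases on $[h,\infty)$, and so
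$$A(s)\le A(s\wedge h)\quad\text{for all }s.\tag{5}$$
Since $P(0)=a^2+4a>0$, we also have $0<A(0)\le(1-\delta^3)a$ for small $\delta$.

*Step 2: the mean stopping height.* Let $T$ be the first time $Z$ reaches $A$. We claim that, for small $\delta$ and all $w\ge\frac12$,
$$E_wA(T\wedge h)\le a-\frac a{64}\,\delta^2\min\{1,(w-1)^2\}+C\delta^3.\tag{6}$$

Both $T\wedge h$ and $T_a\wedge h$ lie between $T_{a-\gamma}\wedge h$ and $T_{a+\gamma}\wedge h$. The strong Markov property, monotonicity in the drift and the reflection principle give
$$E_w|T\wedge h-T_a\wedge h|\le E_{1/2}[T_{2\gamma}\wedge h]\le\int_0^h\frac{2\gamma}{\sqrt{\pi s}}\,ds\le3\gamma\sqrt h .$$
As $|P'|\le Ch$ on $[0,h]$, it follows that
$$E_w|P(T\wedge h)-P(T_a\wedge h)|\le C\delta^2h^{7/2}\le C\delta.\tag{7}$$

For $w>\frac12$ put $u=1/(2w-1)$. Under $\Pr_w$, $T_a$ has mean $au$ and variance $2au^3$. Hence
$$E_wP(T_a)=a(u-1)^2(a+2u+4)\ge a\min\{1,(w-1)^2\},\tag{8}$$
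where we used $|u-1|\ge\frac23\min\{1,|w-1|\}$.

We now account for truncation at $h\ge a+3$.

- For $w\ge\frac34$, truncation lowers (8) by at most $E_w[T_a^2;T_a>h]\le h^{-4}E_{3/4}T_a^6=C\delta$.
- For $w\in[\frac12,\frac34]$, the quantity $E_wP(T_a\wedge h)$ is continuous in $w$ and nondecreasing in $h$. Its limit is at least $a/16$, and is infinite at $w=\frac12$. By compactness it exceeds $a/32$ on the whole interval once $h$ is large.

In both cases
$$E_wP(T_a\wedge h)\ge\frac a{32}\min\{1,(w-1)^2\}-C\delta .$$
Together with (4) and (7), this proves (6).

*Step 3: averaging.* Fix $v\ge0$. Since $A$ is bounded above, $T<\infty$ almost surely under $\Pr_w$ for $w>\frac12$. By (5), $Z_T\le A(T\wedge h)$. Apply Lemma 3, the inequality $e^{-\rho z}\ge e^{-\rho a}(1-\rho(z-a))$, and (6):
$$F_v(T_a)-F_v(T)\ge\frac{a\delta^2}{64}E_Y\left[\rho e^{-\rho a}\min\{1,(w-1)^2\}\right]-C\delta^3E_Y\rho.\tag{9}$$

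Let $\rho_1$ be the value of $\rho$ at $y=1/\theta$. Since $\rho$ is concave in $y$,
$$E_Y\rho\le\rho_1,\qquad F_v(T_a)\le a\rho_1 .$$
By (3), considering $w\le2$ and $w>2$ separately,
$$\min\{1,|w-1|\}\ge\tfrac12\min\{1,|y-v(1-v)|\}.$$

On at least one of the intervals $[1/\theta,2/\theta]$ and $[4/\theta,5/\theta]$, we have $|y-v(1-v)|\ge1/\theta$ throughout. That interval has probability at least $e^{-5}$. On it, $\rho_1\le\rho\le1+\sqrt{5/\theta}$. Thus (9) gives
$$F_v(T_a)-F_v(T)\ge\delta^2\rho_1(\kappa-C\delta),\qquad \kappa=\frac a{256}\,e^{-5-a(1+\sqrt{5/\theta})}\min\{1,\theta^{-2}\}.$$

Let $\delta_0$ be the smaller of $\kappa/(C+a)$ and the constant required in Steps 1 and 2, which we take below $\frac12$. Then $\delta_0\ge c_\alpha\theta^{-2}$ for $\theta\ge1$. For $\delta\le\delta_0$,
$$F_v(T)\le(1-\delta^3)F_v(T_a)\qquad\text{for all }v\ge0 .$$

*Step 4: finite elections.* Lemma 2(c), with $\lambda=1-\delta^3$, gives the bound on $M_x$. By Proposition 1, $R(\mathcal B)\le\alpha e^{-\delta^3}$. By Lemma 2(a),
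$$\liminf R(\mathcal T)\ge{\Pr}_0[T_a<\infty]=\alpha .$$
So $R(\mathcal B)<R(\mathcal T)$ for large $N$. ∎

### Proof of Corollary 1

Take $\delta=\delta_0$, $J=\lceil\log_4\theta\rceil$ and $d_i=\lfloor d/2^i\rfloor$. Let $G$ be uniform on the tallies $x_0+d_i$, $0\le i\le J$. Then $\mathcal B$ stops no later than the traditional audit with reported tally $x_0+d_i$ and threshold $e^{a'}$, where
$$a'=a+\delta^3+\log\frac{J+1}{\delta^3}\le C_\alpha\log(2\theta).$$

That audit satisfies (2) with $\theta_i=\theta/4^i$. Suppose $d_i\le x-x_0\le2d_i+1$. In that audit's scale, the index $v$ is bounded and at least $1$. So $F_v(T_{a'})\le E_vT_{a'}/\theta_i\le a'/\theta_i$. For large $N$ we also have $\theta_i\ge\mu^2N/9$. Lemma 2(a) then gives, uniformly over these $x$,
$$M_x(\mathcal B)\le 2a'N/\theta_i\le18a'/\mu^2 .$$
These ranges cover $d_J\le x-x_0\le d$. If $x-x_0<d_J$, then $\mu^2\le3/N$, and $M_x(\mathcal B)\le N\le3/\mu^2$.

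For $\mathcal T$ and $0\le v\le\frac14$, we have $\rho\ge1-2v\ge\frac12$. Lemma 3 gives $F_v(T_a)\ge1-\sqrt\alpha$, and Lemma 2(a) applies. ∎

### Proof of Theorem 2

In this proof $a=\log\frac{1-\beta}\alpha$ and $b=\log\frac{1-\alpha}\beta$. The Wald test has limiting boundaries $a$ and $-b$, and limiting error probabilities $\alpha$ and $\beta$.

Let $T$ be the exit time from $(-b,a)$. Let $\pi_+$ and $\pi_-$ be its distributions under $\Pr_0$, restricted to upper and lower exits. Each charges every interval of $(0,\infty)$. Under $\Pr_v$ they become
$$e^{va+v(1-v)s}\pi_+(ds)\qquad\text{and}\qquad e^{-vb+v(1-v)s}\pi_-(ds).$$

*Step 1: the perturbation.* Choose Lipschitz functions $f_\pm$ that are positive on $[0,1)$ and $(2,3)$, negative on $(1,2)$, and zero elsewhere. Rescale the three pieces so that
$$\int f_\pm\,d\pi_\pm=\int sf_\pm\,d\pi_\pm=0 .$$
Positive scale factors exist because the middle piece's centre of mass lies between the other two. Then
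$$J_\pm(\xi):=\int e^{\xi s}f_\pm\,d\pi_\pm>0\qquad\text{for }\xi\ne0.\tag{10}$$
To see this, subtract from $e^{\xi s}$ the line agreeing with it at $s=1$ and $s=2$. The difference has the sign of $f_\pm$ wherever $f_\pm\neq0$.

Put $a_1=\frac1\alpha+\frac1{1-\beta}$ and $b_1=\frac1\beta+\frac1{1-\alpha}$. These are the rates at which $a$ and $b$ grow when $\alpha$ and $\beta$ decrease at unit rate. For $\epsilon>0$ and $0<\kappa\le1$, consider the boundaries
$$A=a-\epsilon f_++\epsilon\kappa a_1,\qquad B=-b+\epsilon f_--\epsilon\kappa b_1 .$$
As $\epsilon\to0$, the exit time and side converge almost surely to those of $T$.

Apply optional stopping to $e^{Z}$ under $\Pr_0$ and to $e^{-Z}$ under $\Pr_1$, and expand in $\epsilon$. To first order, $f_\pm$ enter the error probabilities only through $\int f_\pm\,d\pi_\pm=0$. The errors are therefore $\alpha-\epsilon\kappa+o(\epsilon)$ and $\beta-\epsilon\kappa+o(\epsilon)$.

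Choose $\kappa_i\to0$, and then $\epsilon_i\to0$ so that the errors are strictly below $\alpha$ and $\beta$. Let $T^{(i)}$ be the corresponding exit times. For large $i$, $A(0)<a$ and $B(0)>-b$.

*Step 2: the workload.* We show that, for every sequence $v_i$,
$$\liminf_i\frac{F_{v_i}(T)-F_{v_i}(T^{(i)})}{\epsilon_iF_{v_i}(T)}>0.\tag{11}$$
We may assume that $v_i$ converges in $[-\infty,\infty]$.

Fix $C$ so that the interval $I_i=(-b-C\epsilon_i,\ a+C\epsilon_i)$ contains the perturbed boundaries. For $y>0$, let $H(z)$ be the Laplace transform at $y$ of the exit time from $I_i$, starting from $z$ with drift $2v_i-1$.

Put $\rho'=w+v_i-1>0$, so that $\rho\rho'=y$. The function $H$ is a positive combination of $e^{\rho z}$ and $e^{-\rho'z}$, and equals $1$ at both ends of $I_i$. In particular, it is strictly convex. Comparison with the hitting time of each end gives
$$0\le1-H(z)\le\min\{\rho(\sup I_i-z),\ \rho'(z-\inf I_i)\}.\tag{12}$$

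By optional stopping of $e^{-ys}H(Z_s)$, with expectations under $\Pr_{v_i}$,
$$\Delta_i(y):=Ee^{-yT^{(i)}}-Ee^{-yT}=E\left[e^{-yT^{(i)}}(1-H(Z_{T^{(i)}}))\right]-E\left[e^{-yT}(1-H(Z_T))\right].$$
By Lemma 3, the numerator of (11) is $E_Y\Delta_i(Y)$.

*Suppose $v_i\to v\in\mathbb R$.* Expanding $H$ at the two ends gives
$$\frac{\Delta_i(y)}{\epsilon_i}\to H_0'(a)e^{va}J_+(\xi)-H_0'(-b)e^{-vb}J_-(\xi),\qquad \xi=v(1-v)-y,$$
where $H_0$ is the limit of $H$. Strict convexity gives $H_0'(a)>0>H_0'(-b)$. By (10), the limit is positive for all but at most one $y$. Bound (12) permits dominated convergence in $y$, and (11) follows.

*Suppose $v_i\to\infty$.* Then $2v_i-1\le\rho'\le2v_i+\sqrt y$. Hence $2v_i\rho\to y$, and $2v_i\rho\le2y$ for large $i$.

A lower exit has probability at most $e^{-(2v_i-1)b/2}$. By (12), it contributes $o(\epsilon_i/v_i)$ to $E_Y\Delta_i(Y)$. Near the upper end, the $e^{-\rho'z}$ term of $H$ and its derivative are exponentially small in $v_i$. So $H'=\rho(1+o(1))$ there.

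Both exit times tend to $0$ in probability. Therefore $2v_i\Delta_i(y)/\epsilon_i\to yf_+(0)$, and dominated convergence gives
$$2v_iE_Y\Delta_i(Y)/\epsilon_i\to f_+(0)/\theta .$$
Since $F_{v_i}(T)\le a/((2v_i-1)\theta)$, (11) follows. The case $v_i\to-\infty$ is symmetric.

*Step 3: finite populations.* Apply (11) with $v_i$ chosen nearly to minimize the ratio. For some large $i$ there is then $\lambda<1$ with $F_v(T^{(i)})\le\lambda F_v(T)$ for all real $v$. Enlarging $\lambda<1$ if necessary, we also have $A(0)\le\lambda a$ and $|B(0)|\le\lambda b$.

Use the table that stops when $z_n\notin(B(s_n),A(s_n))$, or at $n=N$. Lemma 2(a) gives the claim about errors, and Lemma 2(c) gives the claim about sample sizes. ∎

### Proof of Theorem 3

Describe a sample by the votes that would remain undrawn if $x=x_0$. These are $r=x_0-k$ for $w_a$ and $t=x_0+1-(n-k)$ for the other candidate. For $r\ge0$, (1) gives
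$$L_j(r,t):=\sigma_n(x_0+j)=C_j\prod_{i=1}^j\frac{t+1-i}{r+i},\qquad C_j=\prod_{i=1}^j\frac{x_0+i}{x_0+2-i}\ge1,$$
for $j\le t$. For $j>t$, $L_j(r,t)=0$. When $d/N$ is small, $\log C_d\le3d^2/N$, and $\log C_d\ge d^2/N$ if $d\ge3$.

*Step 1: a lower bound.* Write $M^{(j)}=M_{x_0+j}(\mathcal T)$. We claim that
$$M^{(j)}\ge\tfrac14\min\left\{\frac N4,\ \frac{N^2}{200j^2}\right\}.\tag{13}$$
Let $n_1$ be the integer part of the minimum. During the first $n_1$ draws, $r,t\ge N/5$. The conditional relative entropy of each draw under $x_0+j$, with respect to $x_0$, is at most its $\chi^2$ divergence $j^2/(rt)\le25j^2/N^2$.

By Pinsker's inequality, the two laws of these draws are within $\frac14$ in total variation. So under $x_0+j$ the audit stops by draw $n_1$ with probability at most $\alpha+\frac14<\frac34$. This proves (13).

*Step 2: the modification.* We will choose $t\ge d$, and let $r\ge0$ be the largest integer with $L_d(r,t)>1/\alpha$. Under $x_0$, the audit reaches $(r,t)$ and stops there with some probability $\pi_1>0$. It reaches $(0,d-1)$ without stopping with some probability $\pi_2>0$. In each case, this happens if the required votes for the loser are drawn first.

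For small $\epsilon>0$, change $\mathcal T$ in three ways.

1. Before any draw, certify with probability $\epsilon$.
2. At $(0,d-1)$, certify with probability $\epsilon/\pi_2$. Omit this change if $d=1$.
3. At $(r,t)$, with probability $2\epsilon(r+t)/(t\pi_1)$, draw one more ballot. Certify if it is for $w_a$, and otherwise count all the ballots.

Let $R_0>0$ be the original risk at $x_0$. The new risk there is at most $\epsilon+(1-\epsilon)(R_0-\epsilon)$, which is at most $R_0$ for $\epsilon\le R_0$.

The original risk at each $x<x_0$ is strictly below $R_0$. Indeed, on a certifying sample with $k\le x_0$ we have $\sigma_n(x_0+d)>1$. Since (1) is nonincreasing in $x$, that sample is less likely under $x$ than under $x_0$. So for small $\epsilon$ the maximum risk does not increase.

Now let the tally be $x_0+j$. Change 3, when triggered, adds at most $t+1-j$ draws on average. At $(0,d-1)$, the original audit waits for one of the $j$ remaining votes for $w_a$, which takes $d/(j+1)$ draws on average. The expected sample size therefore strictly decreases for small $\epsilon$, provided that
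$$2\,\frac{r+t}{t}\,(t+1-j)\,L_j(r,t)<M^{(j)}+\frac d{j+1}L_j(0,d-1).\tag{14}$$
For $j>t$ the left side is zero. It remains to choose $t$ so that (14) holds for $1\le j\le t$.

For $j<d$, put
$$q_j=\frac{L_j(r,t)}{L_j(0,d-1)}=\prod_{i=1}^j\frac{t+1-i}{d-i}\cdot\frac i{r+i}.$$
The factors are nondecreasing in $i$, so $q_j$ is log-convex in $j$.

*Step 3: the choice of $t$.* Let $d_0$ be a large constant. All constants below depend only on $\alpha$.

*Case $d_0<d<N^{3/5}$.* Take $t=2d$. Then
$$L_d(r,2d)=C_d\prod_{i=1}^d\frac{d+i}{r+i},\qquad 1\le C_d\le e^{3d^{1/3}}.$$
For large $d_0$ this forces $d/2\le r<2d$. By maximality of $r$,
$$L_d(r,t)\le\frac{r+d+1}{\alpha(r+1)}\le\frac3\alpha .$$
At $(r,t)$ we have $L_j\le L_{j-1}$ for $j>d$, and $L_{j-1}\le3L_j$ for $j\le d$. So $L_j(r,t)\le3^5/\alpha$ for $j\ge d-4$. For these $j$ the left side of (14) is $O(d)$, while (13) is at least a constant times $d^{4/3}$.

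For $j\le d-4$, the left side of (14) divided by its last term is at most $8(j+1)q_j$. We have $q_1=O(1/d)$, $q_2=O(d^{-2})$ and
$$q_{d-4}\le\frac{3^5}{\alpha\binom{d-1}3}=O(d^{-3}).$$
By log-convexity, $8(j+1)q_j=O(1/d)$ throughout. So (14) holds if $d_0$ is large enough.

*Case $d\ge N^{3/5}$.* Take $t=d$ and put $\lambda=d/N$, which is small when $m_0$ is small and $N$ is large. Now $L_d(r,d)=C_d/\binom{r+d}r$. For $r_0=\lfloor d\lambda^{5/4}\rfloor\ge\lfloor N^{1/10}\rfloor$,
$$\log\binom{r_0+d}{r_0}\le d\lambda^{5/4}\log(2e\lambda^{-5/4})\le d\lambda/2 .$$
Since $\log C_d\ge d\lambda\ge N^{1/5}$, we get $r\ge r_0$ for large $N$. Also $r<d$, because $\binom{2d}d\ge2^d>C_d$.

Maximality of $r$ gives $L_d(r,d)\le2\lambda^{-5/4}/\alpha$. For $j=d$, the left side of (14) is therefore at most $8\lambda^{-5/4}/\alpha$. By (13), the right side is at least $\lambda^{-2}/800$, which is larger for small $\lambda$.

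For $j<d$, we have $q_j=d\big/\big((d-j)\binom{r+j}j\big)$. The left side of (14) divided by its last term is at most
$$\frac{8(j+1)}{\binom{r+j}j}\le\frac{16}{r+1}<1 .$$

*Case $d\le d_0$.* Take $t=d_0+\lceil1/\alpha\rceil$. Then $L_d(0,t)\ge\binom td\ge t>1/\alpha$, so $r$ exists. For large $N$ we have $C_j<2$ for all $j\le t$, so $r<t$. The left side of (14) is then bounded independently of $N$, while (13) is of order $N$.

Thus (14) holds in every case, and the modified audit dominates $\mathcal T$ for small $\epsilon$. ∎
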